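# Unbiased Kinetic Langevin Monte Carlo: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Chada, Leimkuhler, Paulin and Whalley on UBUBU, a multilevel estimator built from kinetic Langevin dynamics. The theorem states that the estimator with exact gradients is unbiased, has finite variance and finite expected cost, and obeys a central limit theorem whose variance corresponds to $\mathcal O(d^{1/4})$ gradient evaluations per effective sample. We compare each chain with a stationary path of the diffusion. This passes the target's variance bound for Lipschitz functions on to the chains, up to an error that the theorem already allows. One covariance estimate then controls every level. The contraction and strong error bounds for the integrator are proved in full. The argument also weakens the conditions on friction, stepsize and burn-in.

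## 1. Introduction

Discretized Langevin dynamics is a common tool for Bayesian computation in high dimensions. Averages along a discretized path have two biases, one from the starting point and one from the stepsize. The UBUBU estimator of Chada, Leimkuhler, Paulin and Whalley [3] removes both without a Metropolis step. Their main result [3, Theorem 3.17] shows that its cost per effective sample is $\mathcal O(d^{1/4})$ in dimension $d$, with no warm start. We give a simpler proof of that theorem.

### 1.1. Unbiased estimation and the UBU integrator

UBUBU combines multilevel Monte Carlo [8] with randomized truncation [15], following an earlier construction for kinetic Langevin dynamics [16]. Its integrator is the UBU splitting [1]. Sanz-Serna and Zygalakis [17] proved long-time second-order error bounds for UBU. Paulin and Whalley [13] corrected their dimension dependence, using a smoothness condition of Chen and Gatmiry [4]. Later work treats non-convex potentials [18], time averages at a fixed stepsize [19], and wider families of integrators [11].

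The only proof of the UBUBU theorem that we know is the original one. It establishes contraction through a Schur complement calculation, with computer algebra suggested as a check. It imports the local error analysis of [13, 17]. It bounds the variance of the coarsest level by a theorem of Joulin and Ollivier [9], which requires estimates of the coarse diffusion constant and local dimension of the UBU kernel. A separate argument handles the differences between levels.

### 1.2. Proposed approach

For a potential $U:\mathbb R^d\to\mathbb R$, a friction $\gamma>0$ and a Brownian motion $W$, the process $Z_t=(X_t,V_t)$ solves

$$
dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t. \tag{1.1}
$$

The target is $\pi(dx\,dv)\propto e^{-U(x)-|v|^2/2}\,dx\,dv$.

Suppose that $z$ is the state of a discretized chain and is coupled to $Z\sim\pi$. For any Lipschitz function $g$, the standard deviations satisfy

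$$
\operatorname{sd}(g(z))\le \operatorname{sd}(g(Z))+\operatorname{Lip}(g)\,\|z-Z\|_{L^2}. \tag{1.2}
$$

The first term is bounded independently of $d$, since $\pi$ is strongly log-concave. After burn-in, the second is of order $\sqrt d\,h^2$ at stepsize $h$, and its square already appears in the bound to be proved. We therefore need no variance estimate for the UBU kernel itself.

### 1.3. Our contributions

(i) Using (1.2), we bound the variance of the coarsest level and of all level differences in a single proposition. The theory of [9] and the kernel estimates it requires are no longer needed.

(ii) We prove contraction of UBU by expanding one square, in coordinates where the $\mathcal U$ step is diagonal.

(iii) We derive the local error from one identity for the midpoint rule. We use neither the invariant measure of the discretization nor contraction of the diffusion.

(iv) We obtain the theorem under weaker hypotheses, as shown in Table 1.

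| | Friction | Stepsize | Bound on $Kh_0\sigma_S^2$ |
|---|---|---|---|
| [3] | $\gamma\ge\sqrt{8M}$ | $h_0\le m/(264M\gamma)$ | $C\,(1+(Kh_0)^{-1}+dh_0^4)$ |
| This work | $\gamma\ge2\sqrt M$ | $h_0\le1/\gamma$ | $C\,(1+dh_0^4)$ |

*Table 1. The two statements, in the notation of Section 3.*

Several ingredients come from earlier work. The coordinates in (ii) belong to the family used for the diffusion by Dalalyan and Riou-Durand [5], and related quadratic forms appear in [6, 18]. We follow [17] in measuring the local error along a stationary path and separating its martingale part. The passage to a global error is Milstein's mean-square argument [12], in the contractive form of [10, 17]. The Gaussian moment calculation (C.2) is from [13]. Treating short and long lags differently in a covariance sum is done in both [7] and [3].

### 1.4. Organization

Section 2 recalls the integrator and two classical facts. Section 3 defines the estimator and states the theorem, and Section 4 concludes. The proofs are in the Appendix.

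## 2. Background & preliminary material

### 2.1. The UBU splitting

For $t\ge0$, define the linear map $J(t):\mathbb R^d\to\mathbb R^{2d}$ by

$$
J(t)y=\Big(\frac{1-e^{-\gamma t}}{\gamma}\,y,\ e^{-\gamma t}y\Big).
$$

The solution map of (1.1) without the force, and the force step, are

$$
\mathcal U_{s,t}(x,v)=(x,0)+J(t-s)v+\sqrt{2\gamma}\int_s^tJ(t-r)\,dW_r,\qquad
\mathcal B_h(x,v)=(x,\,v-h\nabla U(x)).
$$

A UBU step of size $h$ from time $t$ is the random map

$$
\Phi_t=\mathcal U_{t+h/2,\,t+h}\circ\mathcal B_h\circ\mathcal U_{t,\,t+h/2}.
$$

Using the same $W$ at different stepsizes gives the synchronous coupling of [3].

Let $\bar X$ be the position component of $\mathcal U_{0,h/2}(Z_0)$. Variation of constants gives

$$
Z_t=\mathcal U_{0,t}(Z_0)-\int_0^tJ(t-s)\nabla U(X_s)\,ds,\qquad
\Phi_0(Z_0)=\mathcal U_{0,h}(Z_0)-hJ(h/2)\nabla U(\bar X). \tag{2.1}
$$

### 2.2. Two properties of the target

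Suppose that $U\in C^2$ and $mI\preceq\nabla^2U\preceq MI$ with $m>0$. We quote two classical results.

First, (1.1) has a unique strong solution and leaves $\pi$ invariant [14, Chapter 6].

Second, the Brascamp–Lieb inequality [2, Theorem 4.1] implies that a probability density $e^{-\Psi}$ with $\nabla^2\Psi\succeq\lambda I\succ0$ satisfies the Poincaré inequality $\operatorname{Var}(g)\le\lambda^{-1}\mathbb E|\nabla g|^2$. In particular,

$$
\operatorname{Var}_\pi(g)\le\frac{\operatorname{Lip}(g)^2}{\min(m,1)}\qquad\text{for every Lipschitz } g:\mathbb R^{2d}\to\mathbb R. \tag{2.2}
$$

## 3. The unbiased multilevel estimator

We first describe the estimator of [3] in terms of real random variables $D_0$ and $D_{l,l+1}$, $l\ge0$, which are specified in Section 3.1. Fix an integer $N\ge1$ and constants $c_N>0$, $\phi_N>2$ and $c_R\in[0,\phi_N^{-1/2})$. Despite the notation, these constants do not depend on $N$. Set

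$$
c_{l,l+1}=c_N\phi_N^{-l},\qquad L=L(N)=\min\{l\ge0: Nc_{l,l+1}\le1\}.
$$

Let $D_0^{(r)}$ and $D_{l,l+1}^{(r)}$ denote copies of these variables. The copies of $D_0$ and of $D_{l,l+1}$ for $l<L$ are mutually independent. The variables $D^{(1)}_{l,l+1}$ with $l\ge L$ may depend on one another.

For $l\le L$, put $N_{l,l+1}=\lceil Nc_{l,l+1}\rceil$, so that $N_{L,L+1}=1$. For $l>L$, draw $N_{l,l+1}\sim\operatorname{Bernoulli}(Nc_{l,l+1})$ independently of all the copies. Almost surely, only finitely many $N_{l,l+1}$ are nonzero. Define

$$
S_0=\frac1N\sum_{r=1}^ND_0^{(r)},\qquad
S_{l,l+1}=\frac1{\mathbb EN_{l,l+1}}\sum_{r=1}^{N_{l,l+1}}D_{l,l+1}^{(r)}.
$$

The estimator with Richardson parameter $c_R$ is

$$
S(c_R)=S_0+\sum_{l=0}^{L-1}S_{l,l+1}+\frac{D^{(1)}_{L,L+1}}{1-c_R}
+\sum_{l>L}\frac{N_{l,l+1}}{Nc_{l,l+1}}\Big(D^{(1)}_{l,l+1}-c_R^{\,l-L}D^{(1)}_{L,L+1}\Big). \tag{3.1}
$$

**Proposition 3.1.** *Let $a_l=\|D_{l,l+1}\|_{L^2}/\sqrt{c_{l,l+1}}$. Suppose that $D_0\in L^2$, that $\sum_l a_l<\infty$, and that $\mathbb ED_0+\sum_l\mathbb ED_{l,l+1}=\pi(f)$. Then $S(c_R)$ has mean $\pi(f)$ and finite variance for every $N\ge1$. As $N\to\infty$,*

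$$
\sqrt N\,\big(S(c_R)-\pi(f)\big)\Rightarrow\mathcal N(0,\sigma_S^2),\qquad
\sigma_S^2=\operatorname{Var}(D_0)+\sum_{l\ge0}\frac{\operatorname{Var}(D_{l,l+1})}{c_{l,l+1}}. \tag{3.2}
$$

The proof is in Appendix B.

### 3.1. UBUBU with exact gradients

Fix $h_0>0$, positive integers $K,B_0,B$, and an initial distribution $\mu_0$ on $\mathbb R^{2d}$. Put $h_l=2^{-l}h_0$ and $B_l=B_0+lB$.

The *level-$l$ chain* starts from $\mu_0$ at time $-B_lh_0$ and takes UBU steps of size $h_l$. Its state at time $ih_0$ is denoted by $z_i^{(l)}$. The levels share a two-sided Brownian motion $W$. Their initial states are independent of each other and of $W$. Set

$$
\bar f_l=\frac1K\sum_{i=1}^Kf(z_i^{(l)}),\qquad D_0=\bar f_0,\qquad D_{l,l+1}=\bar f_{l+1}-\bar f_l.
$$

UBUBU is the estimator (3.1) for these variables. Each copy of $D_0$, and of $D_{l,l+1}$ with $l<L$, uses its own chains. The variables $D^{(1)}_{l,l+1}$ with $l\ge L$ come from one further family of chains. Only its levels $L,\dots,l_{\max}+1$ are simulated, where $l_{\max}=\max\{l:N_{l,l+1}>0\}$. The cost is the total number of UBU steps, each of which uses one gradient.

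**Assumption 3.2** (Convexity and smoothness). *$U\in C^3(\mathbb R^d)$, and $mI\preceq\nabla^2U(x)\preceq MI$ for all $x$, where $0<m\le M$.*

**Assumption 3.3** (Strongly Hessian Lipschitz potential). *For all $x,y\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$,*

$$
\sum_{i,j,k}\partial_i\partial_j\partial_kU(x)\,A_{ij}\,y_k\le M_1^s\,|A|_F\,|y|,
$$

*where $|\cdot|_F$ is the Frobenius norm.*

**Assumption 3.4** (Test function and initialization). *The function $f:\mathbb R^{2d}\to\mathbb R$ is 1-Lipschitz, and the 2-Wasserstein distance satisfies $\mathcal W_2(\mu_0,\pi)\le c_{\mu_0}\sqrt{d/m}$.*

**Theorem 3.5.** *Let Assumptions 3.2–3.4 hold. Let $2<\phi_N<16$, $c_R\in[0,\phi_N^{-1/2})$, and*

$$
\gamma\ge2\sqrt M,\qquad h_0\le\frac1\gamma,\qquad
B\ge\frac{4\gamma}{mh_0}\log4,\qquad
B_0\ge\frac{4\gamma}{mh_0}\log\frac{c_{\mu_0}+1}{\sqrt M\gamma h_0^2}. \tag{3.3}
$$

*For every $N\ge1$, the UBUBU estimator satisfies $\mathbb ES(c_R)=\pi(f)$, and its variance and expected cost are finite. The central limit theorem (3.2) holds, with*

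$$
\sigma_S^2\le\frac{C(m,M,M_1^s,\gamma,c_N,\phi_N)}{Kh_0}\,\big(1+dh_0^4\big). \tag{3.4}
$$

The proof is completed in Appendix D.

**Remark 3.6.** Theorem 3.17 of [3] assumes the friction and stepsize conditions in the first row of Table 1. It also has $16\gamma$ in place of $4\gamma$ in both burn-in conditions, and takes $f$ to depend only on $x$. These hypotheses imply ours, because $\sqrt M\gamma h_0^2\le1/2$ makes the last logarithm in (3.3) positive. Its variance bound is (3.4) with an additional nonnegative term. Theorem 3.5 therefore contains it.

**Remark 3.7.** The proof bounds the expected cost by $C(c_N,\phi_N)N(K+B_0+B)$. If $h_0=d^{-1/4}/\gamma$ and $K\ge B_0+B$, the product of the expected cost and $\sigma_S^2/N$ is $\mathcal O(d^{1/4})$.

## 4. Conclusion

The guarantees for UBUBU follow from pathwise contraction of the integrator, its local error at stationarity, and the Poincaré inequality of the target. The variance argument applies to any integrator for which Lemmas C.1 and C.2 hold. The paper [3] also has separate results for product targets and for estimators with stochastic or approximate gradients, which we have not treated.

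## Appendix A. Outline of results and notation

Appendix B proves Proposition 3.1. Appendix C shows that each chain stays close to a stationary solution of (1.1). Appendix D deduces the variance bound and the theorem. In Appendices C and D we assume the hypotheses of Theorem 3.5 and use the following conventions.

- $|\cdot|$ is the Euclidean norm, $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$, and $\operatorname{sd}(Y)=\operatorname{Var}(Y)^{1/2}$.
- $C$ depends only on $m,M,M_1^s,\gamma$ and may change from line to line.
- $h\le1/\gamma$ is a stepsize and $\rho=m/(4\gamma)$. Thus $4\rho h\le\gamma h/4\le1/4$.
- $|(x,v)|_\gamma^2=|x+v/\gamma|^2+|v/\gamma|^2$, with inner product $\langle\cdot,\cdot\rangle_\gamma$. This norm is equivalent to $|\cdot|$, with constants depending only on $\gamma$.
- $Z$ solves (1.1) with the same $W$ as the one or two chains being considered. It starts no later than they do, from an independent draw of $\pi$. Hence $Z_t\sim\pi$ at all times.
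- $\mathcal F_t$ is generated by all initial states and the increments of $W$ up to time $t$.

## Appendix B. Unbiased multilevel estimators

*Proof of Proposition 3.1.* Expanding $(1-c_R)^{-1}$ in (3.1) gives

$$
S(c_R)=S_0+\sum_{l\ge0}S_{l,l+1}+Q_N,\qquad
Q_N=D^{(1)}_{L,L+1}\sum_{l>L}c_R^{\,l-L}\Big(1-\frac{N_{l,l+1}}{Nc_{l,l+1}}\Big).
$$

For $l\le L$, the variance of $S_{l,l+1}$ is $\operatorname{Var}(D_{l,l+1})/N_{l,l+1}$. For $l>L$, its second moment is $a_l^2/N$. In both cases,

$$
\mathbb ES_{l,l+1}=\mathbb ED_{l,l+1},\qquad \sqrt N\operatorname{sd}(S_{l,l+1})\le a_l. \tag{B.1}
$$

The $l$-th bracket in $Q_N$ is centred, is independent of $D^{(1)}_{L,L+1}$, and has variance at most $(Nc_{l,l+1})^{-1}$. By the triangle inequality in $L^2$,

$$
\mathbb EQ_N=0,\qquad \sqrt N\,\|Q_N\|_{L^2}\le a_L\sum_{j\ge1}\big(c_R\sqrt{\phi_N}\big)^j<\infty. \tag{B.2}
$$

The series defining $S(c_R)$ therefore converges in $L^2$, and its mean is $\pi(f)$.

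For the limit theorem, fix $n$ and let

$$
A_{N,n}=\sqrt N\Big(S_0-\mathbb ES_0+\sum_{l<n}(S_{l,l+1}-\mathbb ES_{l,l+1})\Big).
$$

As $N\to\infty$, we have $L\to\infty$. So $A_{N,n}$ is eventually formed from $n+1$ independent sample means, with $N_{l,l+1}/N\to c_{l,l+1}$. The classical central limit theorem gives $A_{N,n}\Rightarrow\mathcal N(0,\sigma_n^2)$, where $\sigma_n^2$ is the variance in (3.2) with the sum restricted to $l<n$. By (B.1), (B.2) and $a_L\to0$,

$$
\limsup_{N\to\infty}\big\|\sqrt N(S(c_R)-\pi(f))-A_{N,n}\big\|_{L^2}\le\sum_{l\ge n}a_l.
$$

As $n\to\infty$, the right side tends to zero and $\sigma_n^2\to\sigma_S^2<\infty$. Testing against bounded Lipschitz functions yields (3.2). ∎

## Appendix C. Convergence results

**Lemma C.1** (Contraction). *For $z,\tilde z\in\mathbb R^{2d}$, let $\zeta=z-\tilde z$ and $\zeta'=\Phi_t(z)-\Phi_t(\tilde z)$. Then*

$$
|\zeta'|_\gamma\le e^{-2\rho h}|\zeta|_\gamma,\qquad |\zeta'-\zeta|_\gamma\le\tfrac32\gamma h\,|\zeta|_\gamma.
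$$

*Proof.* Write the difference $(x,v)$ of two states in the coordinates $p=x+v/\gamma$ and $q=v/\gamma$. Its squared norm is $|p|^2+|q|^2$. The noise cancels, so a $\mathcal U$ half-step acts by

$$
(p,q)\mapsto(p,\ e^{-\gamma h/2}q).
$$

The $\mathcal B$ step acts by

$$
(p,q)\mapsto(p-w,\ q-w),\qquad w=H(p-q),
$$

where $H$ is $h/\gamma$ times the average of $\nabla^2U$ on the segment between the two positions. The matrix $H$ is symmetric, with spectrum in $[4\rho h,\gamma h/4]\subset[0,1/4]$. Hence

$$
2|w|^2\le4|Hp|^2+4|Hq|^2\le\langle Hp,p\rangle+\langle Hq,q\rangle,
$$

and so

$$
\begin{aligned}
|p-w|^2+|q-w|^2&=|p|^2+|q|^2-2\langle Hp,p\rangle+2\langle Hq,q\rangle+2|w|^2\\
&\le(1-4\rho h)|p|^2+\big(1+\tfrac34\gamma h\big)|q|^2.
\end{aligned}
$$

Since $(1+\frac34\gamma h)e^{-\gamma h}\le e^{-\gamma h/4}\le e^{-4\rho h}$, the first two substeps together multiply the squared norm by at most $e^{-4\rho h}$. The last substep does not increase it. This proves the first bound.

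Each of the three substeps starts from a difference of norm at most $|\zeta|_\gamma$. By the formulas above, it moves that difference by at most $\gamma h/2$ times its norm. This proves the second bound. ∎

**Lemma C.2** (Local error). *The defect $\delta=\Phi_t(Z_t)-Z_{t+h}$ satisfies*

$$
\|\delta\|_{L^2}\le C\sqrt d\,h^{5/2},\qquad \|\mathbb E[\delta\mid\mathcal F_t]\|_{L^2}\le C\sqrt d\,h^3.
$$

*Proof.* Shift time so that $t=0$. The force $G_s=\nabla U(X_s)$ has derivative $\dot G_s=\nabla^2U(X_s)V_s$. As $s\mapsto\nabla^2U(X_s)$ is $C^1$, the product rule gives

$$
d\dot G_s=b_s\,ds+\sqrt{2\gamma}\,\nabla^2U(X_s)\,dW_s,\qquad
b_s=\nabla^3U(X_s)[V_s,V_s]-\nabla^2U(X_s)(G_s+\gamma V_s).
$$

We first show that

$$
\|G_s\|_{L^2}+\|\dot G_s\|_{L^2}+\|b_s\|_{L^2}\le C\sqrt d. \tag{C.1}
$$

By stationarity, $V_s$ is standard Gaussian and independent of $X_s$. Thus $\mathbb E|V_s|^2=d$, and integration by parts gives $\mathbb E|G_s|^2=\mathbb E\,\Delta U(X_s)\le Md$. Only the third-derivative term remains.

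Fix $x$ and let $T_k=\partial_k\nabla^2U(x)$. Assumption 3.3 says that $\sum_k\langle T_k,A\rangle_F^2\le(M_1^s)^2|A|_F^2$ for every $A$. Taking $A=I$ gives $\sum_k(\operatorname{tr}T_k)^2\le d(M_1^s)^2$, and taking $A=T_k$ gives $|T_k|_F\le M_1^s$. The second moment formula for Gaussian quadratic forms now gives

$$
\mathbb E\big|\nabla^3U(x)[V_s,V_s]\big|^2=\sum_k\big((\operatorname{tr}T_k)^2+2|T_k|_F^2\big)\le3d(M_1^s)^2. \tag{C.2}
$$

This proves (C.1).

Next put $\psi_s=J(h-s)G_s$ and $\kappa(s)=\frac12\min(s,h-s)^2$. Integrating by parts twice on each half of $[0,h]$ gives the midpoint identity

$$
\int_0^h\psi_s\,ds-h\psi_{h/2}=\int_0^h\kappa(s)\,d\dot\psi_s.
$$

Subtract the two formulas in (2.1) and apply this identity. With $J,J',J''$ evaluated at $h-s$ inside the integrals, we obtain

$$
\begin{aligned}
\delta={}&\sqrt{2\gamma}\int_0^h\kappa(s)\,J\,\nabla^2U(X_s)\,dW_s
+\int_0^h\kappa(s)\big(J''G_s-2J'\dot G_s+Jb_s\big)\,ds\\
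&+hJ(h/2)\big(\nabla U(X_{h/2})-\nabla U(\bar X)\big).
\end{aligned}
$$

Here $\kappa\le h^2/8$, the operator norms of $J,J',J''$ are at most $C$, and $|\nabla^2U|_F\le M\sqrt d$.

The first term has conditional mean zero. By Itô's isometry, its $L^2$ norm is at most $C\sqrt d\,h^{5/2}$. The second term has $L^2$ norm at most $C\sqrt d\,h^3$ by (C.1). So does the third, because (2.1) gives $|X_{h/2}-\bar X|\le h\int_0^{h/2}|G_s|\,ds$. Both claims follow. ∎

**Proposition C.3** (Global error). *For every $l\ge0$ and $i\ge0$,*

$$
\|z_i^{(l)}-Z_{ih_0}\|_{L^2}\le C\sqrt d\,h_l^2.
$$

*Proof.* Let $h=h_l$ and $t_k=-B_lh_0+kh$, and let $y_k$ be the state of the chain at time $t_k$. Put $\zeta_k=y_k-Z_{t_k}$ and $u_k^2=\mathbb E|\zeta_k|_\gamma^2$. Then $\zeta_{k+1}=\zeta_k'+\delta_k$, where $\zeta_k'=\Phi_{t_k}(y_k)-\Phi_{t_k}(Z_{t_k})$ and $\delta_k$ is the defect at time $t_k$. By Lemmas C.1 and C.2,

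$$
\begin{aligned}
u_{k+1}^2&=\mathbb E|\zeta_k'|_\gamma^2
+2\,\mathbb E\big\langle\zeta_k,\mathbb E[\delta_k\mid\mathcal F_{t_k}]\big\rangle_\gamma
+2\,\mathbb E\langle\zeta_k'-\zeta_k,\delta_k\rangle_\gamma+\mathbb E|\delta_k|_\gamma^2\\
&\le e^{-4\rho h}u_k^2+C\sqrt d\,h^3u_k+Cdh^5\\
&\le(1-2\rho h)u_k^2+Cdh^5.
\end{aligned}
$$

The last step uses $e^{-4\rho h}\le1-3\rho h$ and Young's inequality $C\sqrt d\,h^3u_k\le\rho hu_k^2+C^2dh^5/(4\rho)$. Iterating,

$$
u_k\le e^{-\rho kh}u_0+C\sqrt d\,h^2.
$$

Let $z^*$ be the mean of $\pi$. Applying (2.2) to each coordinate gives $\|Z_{t_0}-z^*\|_{L^2}\le C\sqrt d$. Hence $\|y_0-z^*\|_{L^2}\le\mathcal W_2(\mu_0,\pi)+C\sqrt d$, and $u_0\le C(c_{\mu_0}+1)\sqrt d$. When $t_k\ge0$, the burn-in conditions (3.3) give

$$
e^{-\rho kh}\le e^{-\rho(B_0+lB)h_0}\le\frac{\sqrt M\gamma h_0^2}{c_{\mu_0}+1}\,4^{-l}=\frac{\sqrt M\gamma\,h_l^2}{c_{\mu_0}+1}.
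$$

Thus $u_k\le C\sqrt d\,h_l^2$ at all such times. ∎

## Appendix D. Variance bounds for the UBUBU estimator

### D.1. Variance bound for all levels

We write $D_{-1,0}=D_0$, so that the next statement includes the coarsest level.

**Proposition D.1.** *For every $l\ge0$,*

$$
\operatorname{Var}(D_{l-1,l})\le C\,\frac{l+1}{16^{\,l}}\cdot\frac{1+dh_0^4}{Kh_0}.
$$

*Proof.* Let $\theta=1+\sqrt d\,h_0^2$. By (1.2), (2.2) and Proposition C.3, every Lipschitz $g$ satisfies

$$
\operatorname{sd}\big(g(z_i^{(j)})\big)\le C\theta\operatorname{Lip}(g)\qquad(i,j\ge0). \tag{D.1}
$$

We have $D_{l-1,l}=K^{-1}\sum_{i=1}^KY_i$, where $Y_i=f(z_i^{(l)})-f(z_i^{(l-1)})$ and the second term is omitted if $l=0$. Using (D.1) for $l=0$ and Proposition C.3 for $l\ge1$, we get

$$
\operatorname{sd}(Y_i)\le C\theta\,4^{-l}. \tag{D.2}
$$

By the Markov property, $\mathbb E[f(z_{i+n}^{(j)})\mid\mathcal F_{ih_0}]$ is a deterministic function of $z_i^{(j)}$. By Lemma C.1, applied $2^jn$ times, its Lipschitz constant is at most $Ce^{-2\rho nh_0}$. Applying (D.1) to each term of $Y_{i+n}$ therefore gives

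$$
\operatorname{sd}\big(\mathbb E[Y_{i+n}\mid\mathcal F_{ih_0}]\big)\le C\theta e^{-2\rho nh_0}.
$$

The left side is also at most $C\theta4^{-l}$, by (D.2), since conditioning does not increase variance. As $Y_i$ is $\mathcal F_{ih_0}$-measurable, Cauchy–Schwarz yields

$$
|\operatorname{Cov}(Y_i,Y_{i+n})|
=\big|\operatorname{Cov}\big(Y_i,\mathbb E[Y_{i+n}\mid\mathcal F_{ih_0}]\big)\big|
\le C\theta^2\,4^{-l}\min\big(4^{-l},e^{-2\rho nh_0}\big).
$$

Sum over lags, bounding the terms with $n\ge1$ by an integral:

$$
\operatorname{Var}(D_{l-1,l})
\le\frac{C\theta^24^{-l}}K\Big(4^{-l}+\int_0^\infty\min\big(4^{-l},e^{-2\rho h_0s}\big)\,ds\Big)
=\frac{C\theta^2}{16^{\,l}K}\Big(1+\frac{1+l\log4}{2\rho h_0}\Big).
$$

The claim follows from $\rho h_0\le1$ and $\theta^2\le2(1+dh_0^4)$. ∎

### D.2. Mean, variance and cost of $S(c_R)$

*Proof of Theorem 3.5.* Proposition C.3 shows that $\bar f_l\in L^2$ and

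$$
|\mathbb E\bar f_l-\pi(f)|+\|D_{l,l+1}\|_{L^2}\le C\sqrt d\,h_0^2\,4^{-l}.
$$

The means therefore telescope to $\pi(f)$. Moreover, $a_l=\mathcal O((\sqrt{\phi_N}/4)^l)$ is summable because $\phi_N<16$. Proposition 3.1 gives unbiasedness, finite variance and the central limit theorem.

By Proposition D.1,

$$
\sigma_S^2\le C\,\frac{1+dh_0^4}{Kh_0}\Big(1+\frac1{c_N}\sum_{l\ge0}(l+2)\Big(\frac{\phi_N}{16}\Big)^l\Big),
$$

which is (3.4).

It remains to bound the cost. Apart from the $N$ chains used for $S_0$, at most $2(Nc_N\phi_N^{1-l}+1)$ chains are run at each level $l\le L+1$. At a level $l>L+1$, at most one chain is run, and only if $N_{j,j+1}=1$ for some $j\ge l-1$. This event has probability at most $2Nc_N\phi_N^{1-l}$. Since $\phi_N^L\le\max(1,Nc_N\phi_N)$, the expected number of level-$l$ chains is at most $C(c_N,\phi_N)N\phi_N^{-l}$ in every case.

Each such chain takes $2^l(K+B_0+lB)$ steps. The expected cost is thus at most

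$$
C(c_N,\phi_N)\,N\sum_{l\ge0}\Big(\frac2{\phi_N}\Big)^l(K+B_0+lB),
$$

which is finite because $\phi_N>2$. ∎
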